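# Duality and Capacitability of Souslin Sets for Kernels Continuous off the Diagonal

Claude

*Autonomous unpublished manuscript*

A linear program with finitely many variables and constraints has the same value as its dual as soon as it is feasible and bounded. We are concerned with the continuous form of this theorem which was formulated by Ohtsuka [11].

Let $X$ and $Y$ be compact metric spaces. By a *kernel* we mean a lower semicontinuous function $\Phi$ on $X\times Y$ with values in $(-\infty,\infty]$. Measures$^{1)}$ $\mu$ on $Y$ and $\nu$ on $X$ have the potentials

$$\Phi(x,\mu)=\int\Phi(x,y)\,d\mu(y),\qquad \Phi(\nu,y)=\int\Phi(x,y)\,d\nu(x).$$

Let $g\not\equiv\infty$ on $X$ be bounded below and $f$ on $Y$ be bounded above, both being universally measurable. We denote by $\mathscr M$ the class of $\mu$ with $\Phi(\cdot,\mu)\le g$ everywhere on $X$, and by $\mathscr M'$ the class of $\nu$ with $\Phi(\nu,\cdot)\ge f$ everywhere on $Y$. Put

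$$M=\sup_{\mu\in\mathscr M}\int f\,d\mu,\qquad M'=\inf_{\nu\in\mathscr M'}\int g\,d\nu .$$

Fubini's theorem gives $M\le M'$. Ohtsuka proved that $M=M'$ if $M$ is finite, $g$ and $-f$ are lower semicontinuous, and one of four sign conditions holds. For later work on this program see [8] and [12].

> 1) Measures are non-negative Radon measures, and their convergence is vague convergence. A unit measure has total mass one. We write $S_\mu$ for the support of $\mu$, $\mu_E$ for its restriction to $E$, and $a^+$ for $\max(a,0)$. The infimum of the empty set is $\infty$.

The semicontinuity of $f$ is a serious restriction. Take $\Phi\ge0$ and $g=1$, and let $f=1$ on a set $B$ and $f=-\infty$ elsewhere. Then $M$ is the inner capacity of $B$, while $M'$ is at least its outer capacity. Ohtsuka's theorem covers compact $B$; for other sets the equality $M=M'$ contains the assertion that $B$ is capacitable.

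Choquet [1] established the capacitability of Souslin sets for the Newtonian kernel. The extensions to general kernels which are known to us assume some principle of potential theory. Kishi [7] treats symmetric kernels subject to a continuity or maximum principle. Fuglede treats the energy capacity of consistent positive definite kernels in [4], and in [5] he combines the minimax theorem with the continuity principle for the kernel and its adjoint.

We shall show that no such principle is needed when the kernel is finite and continuous off the diagonal. The results, all for compact metric spaces, are as follows.

* Suppose that for each $x$ the kernel has at most one singular point $(x,y)$, and that $g$ is lower semicontinuous. Then the duality theorem holds with $Y$ replaced by any Souslin subset on which $f$ is upper semicontinuous. Here we assume strict feasibility and a uniform version of one of Ohtsuka's sign conditions (Theorem 1). The condition on the singular points cannot be relaxed (Theorem 2).
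* If a kernel finite and continuous off the diagonal does satisfy the continuity principle, then the semicontinuity of both $f$ and $g$ may be dropped from this statement; Borel measurability is enough (Theorem 1 again). In particular the minimax theorem holds for Riesz kernels on any two non-empty bounded Borel sets.
* For every kernel finite and continuous off the diagonal, Souslin sets are capacitable also with respect to the capacity defined by energy (Theorem 3). Neither symmetry nor positive definiteness is assumed.

Fuglede's theorems admit some kernels which are discontinuous off the diagonal, and so are not contained in ours. Our proofs borrow two ideas from other subjects. The loss in a passage to the limit is controlled by a measure, as in Davies' increasing sets lemma for Hausdorff measures [3]. For the energy we use a tree of finite choices, as in the capacitability theorems of gambling theory [10].

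We shall use Choquet's theorem [2] in the following form. *Let $\Gamma$ be an increasing real function of the subsets of a compact metric space, continuous along increasing sequences of arbitrary sets and along decreasing sequences of compact sets. Then $\Gamma(A)=\sup\{\Gamma(K);\ K\subset A,\ K\text{ compact}\}$ for every Souslin set $A$.*

A point $(x_0,y_0)$ will be called *regular* if $\Phi$ is bounded near it and $\Phi(x,y)-\Phi(x_0,y)\to0$ as $(x,y)\to(x_0,y_0)$. The other points are *singular*. Every point at which $\Phi$ is finite and continuous is regular. Our condition on the kernel is

**(S)** *For each $x\in X$ there is at most one $y\in Y$ such that $(x,y)$ is singular.*

It holds if $X=Y$ and $\Phi$ is finite and continuous off the diagonal.

Assume (S) and fix $\varepsilon>0$. Consider the open rectangles $U\times V$ on which $\Phi$ is bounded and satisfies $|\Phi(x,y)-\Phi(x',y)|\le\varepsilon$ for $x,x'\in U$, $y\in V$. The complement of their union is compact and consists of singular points. By (S) it is the graph of a continuous mapping $\pi$ of a closed, possibly empty, set $X_0\subset X$ into $Y$.

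**LEMMA 1.** *Let $E\subset X$ and $F\subset Y$ be compact sets with $E\cap\pi^{-1}(F)=\emptyset$. If measures $\sigma_n$ on $E$ of mass at most one converge to $\sigma$, then for all large $n$ the potentials of $\sigma_n$ and $\sigma$ are finite on $F$ and differ there by at most $3\varepsilon$.*

PROOF. Since $E$ and $F$ are compact, we can cover $E$ by finitely many non-empty open sets $U_j$ such that $\Phi$ is bounded on $U_j\times F$ and varies there by at most $\varepsilon$ in the first variable. Take $x_j\in U_j$ and a partition of unity $\{\psi_j\}$ on $E$ subordinate to $\{U_j\}$. On $F$ the potential $\Phi(\sigma_n,y)$ differs by at most $\varepsilon$ from $\sum_j\Phi(x_j,y)\int\psi_j\,d\sigma_n$, and the same is true for $\sigma$. These finite sums converge uniformly on $F$.

Suppose now that $\Phi\ge1$ and that $g\ge1$ is lower semicontinuous. For an arbitrary function $h\ge0$ on $Y$ we set

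$$c(h)=\inf\Big\{\int g\,d\rho;\ \Phi(\rho,\cdot)\ge h\text{ on }Y\Big\}.$$

This functional is increasing and countably subadditive. Let $\nu_n$ be unit measures such that

$$\int g\,d\nu_n\le L<\infty,\qquad \nu_n\to\nu,\qquad g\nu_n\to\tau. \tag{1}$$

Then $\tau(X)\le L$, and $\nu\le g\nu\le\tau$ by the lower semicontinuity of $g$. We define a measure $\lambda$ on $Y$ by $\lambda(A)=\tau(\pi^{-1}(A))$.

The potential of $\nu$ may be smaller than $\liminf\Phi(\nu_n,\cdot)$ on a large set. The next lemma shows that $\lambda$ bounds the cost of making up the difference.

**LEMMA 2.** *In this situation let $u$ be a bounded Borel function on $Y$, and put*

$$D_n=\{y;\ \Phi(\nu_m,y)\ge u(y)\text{ for all }m\ge n\},\qquad D=\bigcup_nD_n,\qquad \theta=\big(u-\Phi(\nu,\cdot)-3\varepsilon\big)^+ .$$

*Then $c(\theta1_A)\le2\lambda(A)$ for every Borel set $A\subset D$.*

PROOF. Let $F\subset Y$ be closed, and let $\chi$ be a continuous function on $X$ with $0\le\chi\le1$ which equals $1$ near $\pi^{-1}(F)$. We apply Lemma 1 to $(1-\chi)\nu_m$. For large $m$ and all $y\in F\cap D_n$ we obtain

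$$\Phi(\chi\nu_m,y)\ge u(y)-\Phi((1-\chi)\nu,y)-3\varepsilon\ge u(y)-\Phi(\nu,y)-3\varepsilon .$$

Hence $c(\theta1_{F\cap D_n})\le\lim_m\int\chi g\,d\nu_m=\int\chi\,d\tau$. Taking the infimum over $\chi$, we have $c(\theta1_{F\cap D_n})\le\lambda(F)$.

An open set $G\ne Y$ is the union of the closed sets

$$\{y;\ 2^{-k-1}\le \operatorname{dist}(y,Y-G)\le2^{-k}\},\qquad k=0,\pm1,\dots,$$

and no point lies in more than two of them. Thus $c(\theta1_{G\cap D_n})\le2\lambda(G)$ for every open $G$. The outer regularity of $\lambda$ gives the assertion for Borel sets $A\subset D_n$. In general we divide $A$ into the Borel sets $A\cap(D_n-D_{n-1})$, where $D_0=\emptyset$, and add the inequalities.

The following lemma is the essential step.

**LEMMA 3.** *Assume* (S). *Let $g$ be lower semicontinuous and $f$ upper semicontinuous. Let arbitrary sets $A_n\subset Y$ increase to $A$, and let $\nu_n$ be unit measures with $\int g\,d\nu_n\le L<\infty$ and $\Phi(\nu_n,\cdot)\ge f$ on $A_n$. Then for every $\delta>0$ there is a unit measure $\nu'$ with $\int g\,d\nu'\le L+\delta$ and $\Phi(\nu',\cdot)\ge f-\delta$ on $A$.*

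PROOF. Adding one constant to $\Phi$ and $f$, and another to $g$ and $L$, we may assume $\Phi\ge1$ and $g\ge1$. Replacing $f$ by $\max(f,1)$, we may also assume $1\le f\le N<\infty$. It is then enough to find, for each $\varepsilon>0$, a measure $\omega$ such that

$$|\omega(X)-1|\le3\varepsilon,\qquad \int g\,d\omega\le L+3\varepsilon,\qquad \Phi(\omega,\cdot)\ge f-7\varepsilon\ \text{ on }A. \tag{2}$$

Indeed, $\omega/\omega(X)$ has the required properties when $\varepsilon$ is small.

We pass to a subsequence satisfying (1) and use Lemma 2 with $u=f$. Then $A\subset D$. Choose $n_0$ and a compact set $K\subset D_{n_0}$ with $\lambda(D-K)<\varepsilon$. By Lemma 2 there is a measure $\rho$ with

$$\int g\,d\rho<2\varepsilon,\qquad \Phi(\nu+\rho,\cdot)\ge f-3\varepsilon\ \text{ on }D-K. \tag{3}$$

Put $K'=\pi^{-1}(K)$. Take a continuous $\chi$ with $0\le\chi\le1$, equal to $1$ near $K'$, such that $\int\chi\,d\tau<\tau(K')+\varepsilon$. We set

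$$\omega_n=\chi\nu_n+\nu_{X-K'}+\rho .$$

Since $\nu\le g\nu\le\tau$, we have $1\le\lim\omega_n(X)<1+3\varepsilon$ and $\lim\int g\,d\omega_n<L+3\varepsilon$. Thus $\omega_n$ satisfies the first two conditions of (2) for large $n$. We estimate its potential in two ways.

First, $\nu_{X-K'}\ge(1-\chi)\nu$. By Lemma 1 we have on $K$, for large $n$,

$$\Phi(\omega_n,\cdot)\ge\Phi(\chi\nu_n,\cdot)+\Phi((1-\chi)\nu_n,\cdot)-3\varepsilon\ge f-3\varepsilon .$$

Hence the set $G_n=\{y;\ \Phi(\omega_n,y)>f(y)-4\varepsilon\}$ contains $K$. It is open because $f$ is upper semicontinuous.

Secondly, let $F$ be a compact set disjoint from $K$. Take a continuous $\chi'$ with $0\le\chi'\le\chi$ which equals $1$ on $K'$ and vanishes near $\pi^{-1}(F)$. Lemma 1 gives, for large $n$,

$$\Phi(\chi\nu_n,\cdot)\ge\Phi(\chi'\nu_n,\cdot)\ge\Phi(\nu_{K'},\cdot)-3\varepsilon\quad\text{on }F.$$

Together with (3) this yields

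$$\Phi(\omega_n,\cdot)\ge f-6\varepsilon\quad\text{on }F\cap D\text{ for all large }n. \tag{4}$$

Now take an integer $q\ge N/\varepsilon$. Choose large indices $n_1,\dots,n_q$ successively so that, for $j\ge2$, the inequality (4) holds with $n=n_j$ and $F=Y-(G_{n_1}\cap\dots\cap G_{n_{j-1}})$. Let $y\in D$. The inequality $\Phi(\omega_{n_j},y)\ge f(y)-6\varepsilon$ can fail only for the first $j$ such that $y\notin G_{n_j}$. Since all potentials are non-negative and $f\le N$, the mean $\omega=q^{-1}\sum_j\omega_{n_j}$ satisfies (2).

When $X=Y$, we say that $\Phi$ satisfies the *continuity principle* if $\Phi(\nu,\cdot)$ is finite and continuous on $X$ whenever its restriction to $S_\nu$ is so. Nothing is required of the potentials $\Phi(\cdot,\mu)$. Under this principle we can dispense with the semicontinuity of $f$ and $g$.

**LEMMA 4.** *Let $X=Y$, and let $\Phi\ge1$ be finite and continuous off the diagonal and satisfy the continuity principle. Let $g\ge1$, $\int g\,d\nu<\infty$, $1\le N<\infty$ and $\varepsilon>0$. Then there is a compact set $E$ with $\int_{X-E}g\,d\nu<\varepsilon$ such that, whenever $\sigma_n\to\nu$,*

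$$\Phi(\sigma_n,\cdot)\ge\min(N,\Phi(\nu_E,\cdot))-\varepsilon\quad\text{on }X\text{ for all large }n.$$

PROOF. By Lusin's theorem we can find $E=E_1\cup E_2$ with $\int_{X-E}g\,d\nu<\varepsilon$, where $E_1$ and $E_2$ are compact, $\Phi(\nu,\cdot)$ is finite and continuous as a function on $E_1$, and $\Phi(\nu,\cdot)=\infty$ on $E_2$. The potentials of $\nu_{E_1}$ and $\nu-\nu_{E_1}$ are lower semicontinuous, and their sum is continuous on $E_1$. Hence the former is continuous on $E_1$, and therefore on $X$. The potential of $\nu_{E_2}$ is continuous outside $E_2$.

Thus the function $h$ which equals $N$ on $E_2$ and $\min(N,\Phi(\nu_E,\cdot))$ elsewhere is upper semicontinuous, and $h\le\Phi(\nu,\cdot)$. If $y_n\to y$, then

$$\liminf\Phi(\sigma_n,y_n)\ge\Phi(\nu,y)\ge\limsup h(y_n).$$

The same holds along subsequences, and the assertion follows from the compactness of $X$.

**LEMMA 5.** *Let $X=Y$, and let $\Phi$ be finite and continuous off the diagonal and satisfy the continuity principle. Let $f$ be any function bounded above, and let $L<\infty$. Assume one of the following:*

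(a) *$g$ is lower semicontinuous, and there are functions $f_n$ increasing to $f$ and unit measures $\nu_n$ with $\int g\,d\nu_n\le L$ and $\Phi(\nu_n,\cdot)\ge f_n$;*

(b) *there is a unit measure $\nu$ with $\int g_*\,d\nu\le L$ and $\Phi(\nu,\cdot)\ge f$, where $g_*$ is the greatest lower semicontinuous minorant of $g$.*

*Then for every $\delta>0$ there is a unit measure $\nu'$ with $\int g\,d\nu'\le L+\delta$ and $\Phi(\nu',\cdot)\ge f-\delta$ on $Y$.*

PROOF. As before we assume $\Phi\ge1$, $g\ge1$, $1\le f\le N$, and look for $\omega$ satisfying (2) with $A=Y$.

In case (a) we may assume (1). We use Lemma 2 with $u=\min(N,\liminf\Phi(\nu_n,\cdot))-\varepsilon$. Then $u\ge f-\varepsilon$ and $D=Y$. Choose $n_0$ with $\lambda(Y-D_{n_0})<\varepsilon$, and then $\rho$ with $\int g\,d\rho<2\varepsilon$ and $\Phi(\rho,\cdot)\ge\theta$ outside $D_{n_0}$. With $E$ from Lemma 4 and $n$ large, put $\omega=\nu_n+\nu_{X-E}+\rho$. Its potential is at least $u$ on $D_{n_0}$. Elsewhere it is at least

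$$\min(N,\Phi(\nu,\cdot))-\varepsilon+\theta\ge u-4\varepsilon .$$

Thus (2) holds.

In case (b) put $\varepsilon_k=2^{-k-1}\varepsilon$ and $\nu^0=\nu$. Given $\nu^k$, apply Lemma 4 to $\nu^k$, $g_*$ and $\varepsilon_k$, and let $\nu^{k+1}$ be the restriction of $\nu^k$ to the complement of the compact set obtained. Then $\int g_*\,d\nu^{k+1}<\varepsilon_k$ and $\nu=\sum_k(\nu^k-\nu^{k+1})$.

Divide $X$ into finitely many Borel sets $P$ of diameter less than $r$. Whenever $\nu^k(P)>0$, move this mass to a point $x$ within distance $r$ of $P$ at which $g(x)\le\inf_Pg_*+r$. The resulting measures converge to $\nu^k$ as $r\to0$. Hence one of them, say $\omega_k$, satisfies

$$\int g\,d\omega_k\le\int g_*\,d\nu^k+\varepsilon_k,\qquad \Phi(\omega_k,\cdot)\ge\min(N,\Phi(\nu^k-\nu^{k+1},\cdot))-\varepsilon_k .$$

For $\omega=\sum_k\omega_k$ we have $1\le\omega(X)\le1+\varepsilon$, $\int g\,d\omega\le L+2\varepsilon$ and $\Phi(\omega,\cdot)\ge\min(N,\Phi(\nu,\cdot))-\varepsilon$. Again (2) holds.

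From now on we write $B=\{y;\ f(y)>-\infty\}$. In effect the original problem admits only measures carried by $B$, and the dual problem has constraints only on $B$. We consider two sets of hypotheses.

**(A)** *$\Phi$ satisfies* (S), *$g$ is lower semicontinuous, $B$ is a Souslin set, and the restriction of $f$ to $B$ is upper semicontinuous.*

**(B)** *$X=Y$, $\Phi$ is finite and continuous off the diagonal and satisfies the continuity principle, and $\{f>t\}$ is a Souslin set for every real $t$.*

Thus (B) admits every Borel function $f$ bounded above and every universally measurable $g\not\equiv\infty$ bounded below. We set

$$\Gamma(f)=\inf\Big\{\int g\,d\nu+t;\ \nu(X)=1,\ t\ge0,\ \Phi(\nu,\cdot)+t\ge f\text{ on }Y\Big\},$$

$$\Gamma'(f)=\sup_{\mu(Y)\le1}\ \inf_{g(x)<\infty}\Big\{g(x)+\int\big(f(y)-\Phi(x,y)\big)\,d\mu(y)\Big\}.$$

The number $\Gamma(f)$ is defined and finite for every $f$ bounded above, measurable or not.

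**LEMMA 6.** *Under* (A) *or* (B) *we have $\Gamma(f)\le\Gamma'(f)$.*

PROOF. First let $f$ be upper semicontinuous on $Y$. This is the classical case, and we argue by separation as in [11]. Adjoin to $Y$ an isolated point at which $f$ and $\Phi$ vanish, and call the new space $Y_1$. Let $\mathscr C$ be the convex set of continuous functions on $Y_1$ which majorize $\int g\,d\nu+f-\Phi(\nu,\cdot)$ for some unit measure $\nu$ with $\int g\,d\nu<\infty$. It is disjoint from the open convex set $\{h;\ \max h<\Gamma(f)\}$. By the theorems of Hahn–Banach and Riesz there is a unit measure $\mu$ on $Y_1$ with $\int h\,d\mu\ge\Gamma(f)$ for all $h\in\mathscr C$. Letting $h$ decrease to $g(x)+f-\Phi(x,\cdot)$ and restricting $\mu$ to $Y$, we obtain $\Gamma'(f)\ge\Gamma(f)$.

Secondly let $f$ be general and $g$ lower semicontinuous. We associate functions $f_A$ with the subsets $A$ of a compact metric space $Z$.

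* Under (A), let $Z=Y$ and let $f^*$ be the least upper semicontinuous majorant of $f$. It coincides with $f$ on $B$. Put $f_A=f^*$ on $A$ and $f_A=-\infty$ elsewhere. Then $f=f_B$.
* Under (B), let $Z=Y\times[-\infty,N]$ with a real $N>\sup f$, and put $f_A(y)=\sup\{s;\ (y,s)\in A\}$. Then $f=f_A$ for the Souslin set $A=\{(y,s);\ s<f(y)\}$.

In both cases $f_K$ is upper semicontinuous for compact $K$. We show that Choquet's theorem applies to $A\mapsto\Gamma(f_A)$.

Let compact sets $K_n$ decrease to $K$. Then $f_{K_n}$ decreases to $f_K$. If $\Phi(\nu,\cdot)+t\ge f_K$ and $\delta>0$, the compact sets $\{f_{K_n}-\Phi(\nu,\cdot)\ge t+\delta\}$ have empty intersection, so that one of them is empty. Hence $\Gamma(f_{K_n})\to\Gamma(f_K)$.

Let $A_n$ increase to $A$, and suppose $\Gamma(f_{A_n})<\gamma$ for all $n$. Take admissible pairs $(\nu_n,t_n)$ with $\int g\,d\nu_n+t_n<\gamma$. The $t_n$ are bounded, and we may assume $t_n\to t$. For $\delta>0$ and large $n$ we have

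$$\int g\,d\nu_n\le\gamma-t+\delta,\qquad \Phi(\nu_n,\cdot)\ge f_{A_n}-t-\delta .$$

Lemma 3 or Lemma 5 (a) gives $\Gamma(f_A)\le\gamma+4\delta$. Hence $\Gamma(f_{A_n})\to\Gamma(f_A)$.

By Choquet's theorem $\Gamma(f)$ is the supremum of numbers $\Gamma(f_K)$ with $K$ compact and $f_K\le f$. By the first step each of them is at most $\Gamma'(f_K)\le\Gamma'(f)$.

Finally let $g$ be arbitrary under (B). Indicating the dependence on $g$ by a subscript, we obtain from Lemma 5 (b) and the second step

$$\Gamma_g(f)\le\Gamma_{g_*}(f)\le\Gamma'_{g_*}(f)\le\Gamma'_g(f).$$

We can now prove the duality theorem.

**THEOREM 1.** *Assume* (A) *or* (B), *and $M<\infty$. Assume that there are $\eta>0$ and a measure $\mu_0$ with $\int f\,d\mu_0>-\infty$ and $\Phi(\cdot,\mu_0)\le g-\eta$ on $X$. Suppose further that, for some $a>0$, one of the following holds:*

(i) $f\ge a$ *on* $B$;

(ii) $\Phi(x_0,\cdot)\ge a$ *on $B$ for some $x_0$ with* $g(x_0)<\infty$;

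(iii) $f\le-a$ *on* $Y$;

(iv) $\Phi\le-a$ *on* $X\times Y$.

*Then $\mathscr M'\ne\emptyset$ and $M=M'$.*

PROOF. Fix $S>(M-\int f\,d\mu_0)/\eta$. If $\Phi(\cdot,\mu)\le g+v$ with $0\le v<\infty$, then $(\eta\mu+v\mu_0)/(\eta+v)$ belongs to $\mathscr M$. It follows that

$$\int f\,d\mu-Sv\le M. \tag{5}$$

Adjoin to $X$ an isolated point at which $\Phi$ and $g$ vanish. Under (B) adjoin it to $Y$ too, with $\Phi=0$ and $f=-\infty$ there. This preserves (A) or (B). For $R>0$ we apply Lemma 6 to $RS\Phi$, $Sg$ and $Rf$ on the enlarged spaces. By (5), the corresponding $\Gamma'$ is at most $M$. Returning to the original spaces, we obtain a measure $\nu_R$ and a number $t_R\ge0$ such that

$$\nu_R(X)\le S,\qquad \Phi(\nu_R,\cdot)\ge f-t_R,\qquad \int g\,d\nu_R+Rt_R\le M+\frac1R .$$

Since $g$ is bounded below, $t_R\to0$ and $\int g\,d\nu_R$ stays bounded as $R\to\infty$.

Under (i), (ii) and (iii) respectively, the measures

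$$\frac{\nu_R}{1-t_R/a},\qquad \nu_R+\frac{t_R}{a}\delta_{x_0},\qquad \frac{\nu_R}{1+t_R/a}$$

belong to $\mathscr M'$ for large $R$, where $\delta_{x_0}$ is the unit mass at $x_0$. Under (iv) we have $f\le0$, for otherwise the addition of large point masses to $\mu_0$ would give $M=\infty$. Then $(1-s)\nu_R\in\mathscr M'$ for $s=\min\{1,t_R/(a\nu_R(X))\}$, with $s=1$ if $\nu_R=0$. The mass removed is at most $t_R/a$.

In each case the integral of $g$ with respect to the new measure is at most $\int g\,d\nu_R+o(1)$. Thus $M'\le M$, and the theorem is proved.

**COROLLARY 1.** *Let $A\subset X$ and $B\subset Y$ be non-empty, $B$ being a Souslin set. Assume either that $\Phi$ satisfies* (S) *and $A$ is closed, or that $\Phi$ is as in* (B) *and $A$ is universally measurable. Then*

$$\sup_\nu\ \inf_{y\in B}\Phi(\nu,y)=\inf_\mu\ \sup_{x\in A}\Phi(x,\mu), \tag{6}$$

*where $\nu$ and $\mu$ run through the unit measures carried by $A$ and $B$ respectively.*

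PROOF. We may assume $\Phi\ge1$. Let $g=1$ on $A$ and $g=\infty$ elsewhere, and let $f=1$ on $B$ and $f=-\infty$ elsewhere. The two sides of (6) are $1/M'$ and $1/M$. Theorem 1 applies with $\mu_0=0$ and (i).

**COROLLARY 2.** *Let $\Phi\ge0$ satisfy* (S), *and put $\operatorname{cap}B=\sup\{\mu(Y);\ S_\mu\subset B,\ \Phi(\cdot,\mu)\le1\text{ on }X\}$. For every Souslin set $B$,*

$$\operatorname{cap}B=\inf\{\operatorname{cap}G;\ G\supset B,\ G\text{ open}\}=\inf\{\nu(X);\ \Phi(\nu,\cdot)\ge1\text{ everywhere on }B\}.$$

*In particular, $\operatorname{cap}B=0$ if and only if some potential $\Phi(\nu,\cdot)$ is infinite everywhere on $B$.*

PROOF. If $\Phi(\nu,\cdot)\ge1$ on $B$ and $0<t<1$, then the open set $\{\Phi(\nu,\cdot)>t\}$ contains $B$ and has capacity at most $\nu(X)/t$. Hence the three quantities are in increasing order. If the first is finite, it equals the last by Theorem 1. If it vanishes, we add up dually feasible measures of masses at most $2^{-n}$ to obtain an infinite potential. The converse follows by multiplying $\nu$ by small constants.

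For example, let $k\ge0$ be any lower semicontinuous function on $\mathbf R^d$ which is finite and continuous outside the origin and tends to $0$ at infinity. Extend $k(x-y)$ by $0$ to the one-point compactification. Corollary 2 then applies to all Souslin sets of $\mathbf R^d$. No symmetry or monotonicity of $k$ is needed.

**COROLLARY 3.** *Let $X=Y$ be a compact set in $\mathbf R^d$ and $\Phi(x,y)=|x-y|^{-s}$ with $0<s<d$. Let $f$ be a Borel function bounded above and $g\not\equiv\infty$ a universally measurable function. If $\mathscr M\ne\emptyset$, then $\mathscr M'\neq\emptyset$ and $M=M'$.*

PROOF. The kernel satisfies the continuity principle [9, Chap. I] and has a positive lower bound. Hence (ii) holds and $M<\infty$. Also $g\ge0$, because $\mathscr M\neq\emptyset$. If $\inf g>0$, we apply Theorem 1 with $\mu_0=0$. If $\inf g=0$, then $\mathscr M=\{0\}$, and a fixed large mass placed where $g$ is small shows that $M'=0$.

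REMARK 1. Corollary 2 also contains an exact form of Frostman's lemma; compare the weighted Hausdorff measures of Howroyd [6]. Let $G_1,G_2,\dots$ be non-empty open sets in $Y$ with diameters tending to $0$, and let $a_i>0$ be arbitrary. Choose $z_i\in G_i$ and put $X=(Y\times\{0\})\cup\{(z_i,1/i);\ i\ge1\}$. Let $\Phi(x,\cdot)$ be $1_{G_i}/a_i$ for $x=(z_i,1/i)$, and $0$ for $x\in Y\times\{0\}$. Only the points $((z,0),z)$ can be singular. Hence, for every Souslin set $B$,

$$\sup\{\mu(B);\ \mu(G_i)\le a_i\text{ for all }i\}=\inf\Big\{\sum c_ia_i;\ c_i\ge0,\ \sum c_i1_{G_i}\ge1\text{ on }B\Big\}.$$

We turn to the question whether (S) can be weakened.

**THEOREM 2.** *Let $X$ and $Y$ have no isolated points, and let $\Sigma\subset X\times Y$. In order that* (6) *hold with $A=X$ for every non-empty Souslin set $B$ and every kernel whose singular points lie in $\Sigma$, it is necessary and sufficient that $\Sigma$ meet each set $\{x\}\times Y$ in at most one point.*

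PROOF. The sufficiency is contained in Corollary 1. Suppose that $\Sigma$ contains $(x_0,y_0)$ and $(x_0,y_1)$ with $y_0\ne y_1$. Put $\Phi=0$ at these two points, and elsewhere put

$$\Phi(x,y)=\frac{d(y,y_1)}{d(x,x_0)+d(y,y_1)},$$

where $d$ denotes the distance. This is a kernel with no other singular points. Let $B=Y-\{y_1\}$. For each unit measure $\mu$ carried by $B$ we have $\Phi(x,\mu)\to1$ as $x\to x_0$, $x\ne x_0$. Thus the right side of (6) is $1$. For a unit measure $\nu$ we have $\Phi(\nu,y_0)\le1-\nu(\{x_0\})$, while $\Phi(\nu,y)\to\nu(\{x_0\})$ as $y\to y_1$ in $B$. Thus the left side is at most $1/2$.

REMARK 2. Neither semicontinuity assumption can be omitted from (A). Let $X=Y=[0,1]$, $\Psi(x,y)=y/(x+y)$ and $\Psi(0,0)=0$.

Take first $\Phi=\Psi$, $f=g=1$ on $(0,1]$, $f(0)=-\infty$ and $g(0)=2$. Letting $x\to0$ and $y\to0$ in the respective constraints, we find $M=1$ and $M'=2$.

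Take next $\Phi=1+\Psi$ outside the origin, $\Phi(0,0)=0$, $g=1$, $f=2$ on $(0,1]$ and $f(0)=1$. Then $M=1$. Every $\nu\in\mathscr M'$ satisfies $\nu((0,1])\ge1$ and $2\nu(\{0\})+\nu((0,1])\ge2$, so that $M'\ge3/2$.

These examples also show that the continuity principle cannot be omitted from (B).

REMARK 3. Strict feasibility is needed even for continuous kernels. If $X$ is one point, $Y=[0,1]$, $\Phi=y$, $g=0$, and $f=1$ on $B=(0,1]$, then $M=0$ and $\mathscr M'=\emptyset$.

Further, $f$ cannot be merely universally measurable in Corollary 3. By a theorem of Zindulka [13], a closed ball $X$ of $\mathbf R^d$ contains a set $B$ of Hausdorff dimension $d$ which is null for every measure without atoms. For $f=1_B$ and $g=1$ we have $M=0$. But $M'>0$, because the set where a potential is infinite has dimension at most $s$.

It remains to treat the capacity defined by energy. Without positive definiteness this is not a convex problem, and the preceding method does not apply. We shall reduce it to a statement about trees, which is a finite-choice relative of the theorem in [10].

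Let $T$ be a tree with root $o$ in which each node has a finite, non-zero number of successors. Let $\Omega$ be the compact metrizable space of its infinite branches, and $[t]$ the set of branches through the node $t$. Suppose that each node $t$ has a weight $|t|\ge0$ and a family of sets of successors, called *moves*. We assume that the empty set is a move and that $\sum_{s\in a}|s|\le|t|$ for each move $a$ at $t$.

A *plan from $t$* is a subtree $\sigma$ with root $t$ in which the successors of each node form a move. For $s\in\sigma$, the total weight of the descendants of $s$ in $\sigma$ at level $n$ decreases with $n$. We denote its limit by $P_\sigma([s])$. These limits are additive, and so define a measure $P_\sigma$ carried by the branches of $\sigma$. We write $\Lambda_t(E)=\sup P_\sigma(E)$, the supremum being taken over the plans from $t$.

**LEMMA 7.** *For every Souslin set $E\subset\Omega$,*

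$$\inf\{\Lambda_o(O);\ O\supset E,\ O\text{ open}\}=\sup\{\Lambda_o(K);\ K\subset E,\ K\text{ compact}\}.$$

PROOF. For arbitrary $E$ put $v_t(E)=\inf\{\Lambda_t(O);\ O\supset E,\ O\text{ open}\}$. This set function is increasing, countably subadditive, and continuous along decreasing sequences of compact sets. We have $\Lambda_t(O)=\max_a\sum_{s\in a}\Lambda_s(O)$, where $a$ runs through the moves at $t$. Since $t$ has finitely many successors, it follows that

$$v_t(E)=\max_a\sum_{s\in a}v_s(E). \tag{7}$$

Let $E_n$ increase to $E$. Put $v(t)=\lim v_t(E_n)$ and $w(t)=\Lambda_t(\Omega)$. Fix $0<\alpha<\beta<1$, and let $O$ be the union of the $[t]$ with $v(t)\ge\alpha w(t)$. By (7), the sum of $v(t)$ over any set of mutually incomparable nodes of a plan from $o$ is at most $v(o)$. Applying this to the minimal nodes with $v(t)\ge\alpha w(t)$, we obtain $\Lambda_o(O)\le v(o)/\alpha$.

We claim that $E'=E_n-O$ satisfies $v_o(E')=0$. For every node $t$ we have $v_t(E')\le\alpha w(t)$, because either $v(t)<\alpha w(t)$ or $[t]$ is disjoint from $E'$. Let $U\supset E'$ be open, and write it as a disjoint union of sets $[t_i]$. Choose open sets $U_i$ with $E'\cap[t_i]\subset U_i\subset[t_i]$ and $\Lambda_{t_i}(U_i)\le\beta w(t_i)$. For each plan $\sigma$ from $o$,

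$$P_\sigma\Big(\bigcup U_i\Big)\le\beta\sum_{t_i\in\sigma}w(t_i)\le\beta\Lambda_o(U).$$

The last inequality holds because the part of $\sigma$ following each $t_i$ may be replaced by a plan of total mass arbitrarily near $w(t_i)$. Hence $v_o(E')\le\beta v_o(E')$, which proves the claim. By subadditivity $v_o(E)\le v(o)/\alpha$. Letting $\alpha\to1$, we see that $v_o(E_n)\to v_o(E)$. Thus Choquet's theorem applies to $v_o$.

It remains to show that $v_o(K)\le\Lambda_o(K)$ for compact $K$. Let $O_n$ be the union of the sets $[t]$ of level $n$ which meet $K$, and let $F_n(\sigma)$ be the total weight of those of these nodes which belong to $\sigma$. The plans from $o$ form a compact subset of $\{0,1\}^T$, on which the $F_n$ are continuous and decrease with $n$. We have

$$\lim_mF_m(\sigma)\le P_\sigma(O_n)\le F_n(\sigma),$$

so that $F_n(\sigma)\to P_\sigma(K)$. By compactness, $v_o(K)\le\lim_n\max_\sigma F_n(\sigma)=\max_\sigma P_\sigma(K)$.

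Let $X=Y$. For $A\subset X$ we set

$$V(A)=\inf_\mu\ \sup_{y\in S_\mu}\Phi(\mu,y),\qquad W(A)=\inf_\mu\iint\Phi\,d\mu\,d\mu,$$

where $\mu$ runs through the unit measures with $S_\mu\subset A$. For a positive kernel, $1/W(A)$ is the inner energy capacity of $A$.

**THEOREM 3.** *Let $\Phi$ be a kernel on $X\times X$ which is finite and continuous off the diagonal. Then for every Souslin set $B\subset X$,*

$$V(B)=\sup_GV(G),\qquad W(B)=\sup_GW(G),$$

*where $G$ runs through the open sets containing $B$.*

PROOF. The quantity $W$ does not change if $\Phi$ is replaced by $(\Phi(x,y)+\Phi(y,x))/2$, and $V=W$ for a symmetric kernel [4, §2]. Hence it suffices to treat $V$. We may assume $\Phi\ge1$ and $\operatorname{diam}X\le1$. Then

$$C(A)=\sup\{\mu(X);\ S_\mu\subset A,\ \Phi(\mu,\cdot)\le1\text{ on }S_\mu\}$$

equals $1/V(A)$ and is at most $1$. Given $0<\varepsilon<1$, we shall find an open set $G\supset B$ with $C(G)\le(1+\varepsilon)C(B)+3\varepsilon$. Put $\varepsilon_k=2^{-k}\varepsilon$ for $k\ge1$.

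*First we fix the scales.* For each $k\ge2$ there is $s_k>0$ with the following property. For every measure $\mu$ of mass at most one there are finitely many Borel sets $Z_i$ such that

$$\operatorname{diam}Z_i\le\frac1{2k},\qquad \operatorname{dist}(Z_i,Z_j)\ge3s_k\quad(i\ne j),\qquad \mu\Big(X-\bigcup Z_i\Big)\le\varepsilon_k. \tag{8}$$

To see this, cover $X$ by open balls of radius $r=1/(8k)$ with centres $z_1,\dots,z_n$. Take an integer $q\ge n/\varepsilon_k$ and put $b=r/q$. For each $i$ there is $r_i\in\{r,r+b,\dots,2r-b\}$ such that the shell $\{r_i\le d(\cdot,z_i)<r_i+b\}$ has $\mu$-measure at most $1/q$. The sets

$$Z_i=\{d(\cdot,z_i)<r_i\}-\bigcup_{j<i}\{d(\cdot,z_j)<r_j+b\}$$

cover the complement of these shells, and satisfy (8) whenever $s_k\le b/3$. We put $s_1=2$ and choose the $s_k$ decreasing.

Take continuous functions $\psi_k\ge0$ increasing to $\Phi$. Put $\Psi_1=0$ and, for $k\ge2$,

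$$\Psi_k=\max(\psi_k,\ \beta_k\Phi),\qquad \beta_k(x,y)=\min\{1,(2d(x,y)/s_k-1)^+\},$$

where $\beta_k\Phi$ is understood to be $0$ on the diagonal. The $\Psi_k$ are continuous, increase to $\Phi$, and equal $\Phi$ where $d(x,y)\ge s_k$. Thus $\Phi=\sum_{k\ge1}\Phi_k$, where $\Phi_k=\Psi_{k+1}-\Psi_k$ is non-negative and continuous and vanishes where $d(x,y)\ge s_k$.

Let $\mathscr P_0=\{X\}$. Choose successively finer finite partitions $\mathscr P_k$ of $X$ into non-empty Borel sets, called cells, of diameter at most $\min(s_k,1/(4k))$. We require that $|\Phi_k(x,y)-\Phi_k(x',y)|\le\varepsilon_k$ for all $y$ whenever $x$ and $x'$ lie in one cell of $\mathscr P_k$. Let $\eta_k$ be $\varepsilon_k$ divided by the number of these cells.

*Secondly we define the tree.* For a non-negative function $m$ on $\mathscr P_k$, denote by $|m|$ the sum of its values and by $U(m)$ the union of the cells where it is positive. We call $m$ a *pattern* of level $k\ge1$ if its values are integral multiples of $\eta_k$ and

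$$0<|m|\le1,\qquad \operatorname{diam}U(m)\le1/k .$$

There are finitely many patterns of each level. The only pattern of level $0$ is given by $m_0(X)=1$.

A move from a pattern $m$ of level $k-1$ is a set of patterns $m'$ of level $k$ with two properties: the sets $U(m')$ are at mutual distances at least $s_k$, and the total mass which the $m'$ place inside each cell $Q\in\mathscr P_{k-1}$ is at most $m(Q)$. The nodes of $T$ are the sequences $(m_0,\dots,m_k)$ in which each term after the first belongs to a move from the preceding one. Such a node has the weight $|m_k|$ and the moves of $m_k$. It has a successor, obtained by placing the mass $\eta_{k+1}$ on a single cell inside $U(m_k)$.

Along a branch $\omega=(m_k)$ the sets $U(m_k)$ decrease, and their closures have exactly one common point $p(\omega)$. The mapping $p:\Omega\to X$ is continuous. The function

$$H(\omega)=\sum_{k\ge1}\ \sum_{Q\in\mathscr P_k}m_k(Q)\sup_{x\in Q}\Phi_k(x,p(\omega))$$

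is a sum of non-negative continuous functions, and hence is lower semicontinuous.

*Thirdly we pass from plans to measures.* Let $\sigma$ be a plan from the root, and let $\mu_\sigma$ be the image of $P_\sigma$ under $p$. We show that

$$\Phi(\mu_\sigma,p(\omega))\le H(\omega)\quad\text{for every branch }\omega=(m_k)\text{ of }\sigma. \tag{9}$$

Fix $k$, let $t=(m_0,\dots,m_k)$, and put $\varphi=\Phi_k(\cdot,p(\omega))$. Any other node of $\sigma$ at level $k$ separates from $t$ at some level $j\le k$. Its set $U$ is therefore at distance at least $s_j\ge s_k$ from $U(m_k)$, and $\varphi\circ p$ vanishes on the branches through it. Let $m'$ run through the last patterns of the descendants of $t$ in $\sigma$ at level $n$. Since $\varphi$ is uniformly continuous and $\operatorname{diam}U(m')\le1/n$, we have, as $n\to\infty$,

$$\int\varphi\,d\mu_\sigma\le\sum_{m'}|m'|\sup_{U(m')}\varphi\le\sum_{m'}\sum_{Q'\in\mathscr P_n}m'(Q')\sup_{Q'}\varphi+o(1)\le\sum_{Q\in\mathscr P_k}m_k(Q)\sup_Q\varphi+o(1).$$

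Summation over $k$ gives (9).

*Fourthly we pass from measures to plans.* Let $\Phi(\mu,\cdot)\le1$ on $S_\mu$, so that $\mu(X)\le1$. We construct a plan $\sigma$ from the root such that

$$P_\sigma(\Omega)\ge\mu(X)-2\varepsilon,\qquad p(\omega)\in S_\mu\ \text{ and }\ H(\omega)\le1+\varepsilon\ \text{ for every branch }\omega\text{ of }\sigma. \tag{10}$$

Put $\mu_0=\mu$. Given $\mu_{k-1}$, take sets $Z_i$ for it as in (8); for $k=1$ take the single set $X$. Restrict $\mu_{k-1}$ to $\bigcup Z_i$. Then multiply it on each cell of $\mathscr P_k$ by a factor at most $1$, so as to round the mass of the cell down to a multiple of $\eta_k$. Call the result $\mu_k$. The loss of mass is at most $2\varepsilon_k$.

The nodes of $\sigma$ at level $k\ge1$ will have last patterns with disjoint sets $U$ and with sum $Q\mapsto\mu_k(Q)$. Let $m$ be the last pattern of a node already chosen at level $k-1$. Each cell of $\mathscr P_k$ meets at most one $Z_i$. For each $i$, consider the function which equals $\mu_k(Q)$ on the cells $Q\subset U(m)$ meeting $Z_i$, and $0$ on the other cells. By (8) and the bound on the diameters of the cells, those of these functions which are not zero are patterns and form a move from $m$. This defines $\sigma$.

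We have $P_\sigma(\Omega)=\lim\mu_k(X)\ge\mu(X)-2\varepsilon$. Along a branch $\omega=(m_k)$ of $\sigma$ we have $m_k(Q)\le\mu(Q)$ for $k\ge1$. Hence every $U(m_k)$ meets $S_\mu$, and $p(\omega)\in S_\mu$. Moreover

$$H(\omega)\le\sum_k\big(\Phi_k(\mu,p(\omega))+\varepsilon_k\big)\le1+\varepsilon .$$

Thus (10) holds.

*Finally we apply Lemma 7.* The set $F=\{H\le1+\varepsilon\}$ is compact, and $E=F\cap p^{-1}(B)$ is a Souslin set. Let $K\subset E$ be compact and let $\sigma$ be a plan from the root. The image under $p$ of the restriction of $P_\sigma$ to $K$ has its support in $B$, and by (9) its potential is at most $1+\varepsilon$ on this support. Therefore $P_\sigma(K)\le(1+\varepsilon)C(B)$. By Lemma 7 there is an open set $O\supset E$ with

$$\Lambda_o(O)\le(1+\varepsilon)C(B)+\varepsilon .$$

The set $G=X-p(F-O)$ is open and contains $B$, and $F\cap p^{-1}(G)\subset O$. Let $\mu$ satisfy $S_\mu\subset G$ and $\Phi(\mu,\cdot)\le1$ on $S_\mu$. All branches of the plan given by (10) lie in $O$, so that $\mu(X)-2\varepsilon\le\Lambda_o(O)$. Hence $C(G)\le(1+\varepsilon)C(B)+3\varepsilon$, and the proof is complete.
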